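\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Dx}{D_{\calX}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sign}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}

\title{An Elementary Proof of Testable Learning via Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

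\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans and Kothari \cite{GKK} showed that a concept class is testably learnable whenever it has low-degree sandwiching polynomials with bounded coefficients. Their main application is a $d^{\widetilde O(\eps^{-(1+\alpha)/\alpha})}$-time testable learner for functions of a constant number of halfspaces, under any anticoncentrated distribution with $\alpha$-strictly subexponential tails. Their proof uses conic duality and a chain of inequalities between probability metrics.

We give short, elementary proofs of both results. The main observation is that an odd, increasing polynomial $q$ with $q(1)=1$ bounds its own error: $|\sgn-q|\le 1-q^2$ on $[-1,1]$. This leads to an explicit formula for the sandwiching polynomials, and everything needed about them follows from a union bound and a one-dimensional integral. The proof also gives a better result. For functions of $p$ halfspaces the exponent is $O((p^2/\eps)^{(1+\alpha)/\alpha})$, with no logarithmic factors and no restriction on $p$.
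\end{abstract}

\section{Introduction}

An agnostic learner for a class $\calC$ receives examples with arbitrary labels and must predict within $\eps$ of the best concept in $\calC$. Efficient agnostic learners typically assume a particular marginal distribution, such as the Gaussian, and a user with a finite sample cannot confirm that assumption. In the \emph{testable learning} model of Rubinfeld and Vasilyan \cite{RV}, the learner therefore comes with a tester. The tester has to accept the target marginal $\Dx$, and the learner has to succeed on every distribution that the tester accepts.

Gollakota, Klivans and Kothari \cite{GKK} gave a general analysis of a natural tester, which compares the low-degree moments of the sample with those of $\Dx$. They showed that it works whenever each $f\in\calC$ has \emph{sandwiching polynomials} $P_l\le f\le P_u$ with a small expected gap and moderate coefficients. Most of the work lies in showing that such polynomials exist for functions of halfspaces, which they do indirectly. In this paper we write the polynomials down.

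\subsection{Our results}

We prove the main theorem of \cite{GKK} together with its main application. Their characterization of sample complexity by Rademacher complexity is an independent result, and we do not revisit it.

\paragraph{The moment-matching framework.} The first theorem is \cite[Theorems 1.1 and 4.5]{GKK}.

\begin{theorem}[Sandwiching implies testable learning; see Theorem~\ref{thm:framework}]\label{thm:framework-intro}
Suppose that each $f\in\calC$ has degree-$k$ polynomials $P_l\le f\le P_u$, both within $\eps$ of $f$ in $L_1(\Dx)$ and both with coefficients of $\ell_1$ norm at most $\eps/\delta$. Suppose also that $d^{O(k)}$ samples from $\Dx$ suffice for all empirical moments of degree at most $k$ to be $\delta$-accurate with high probability. Then $\calC$ is testably learnable with respect to $\Dx$, with excess error $O(\eps)$, using $d^{O(k)}\mathrm{poly}(1/\eps)$ time and samples.
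\end{theorem}

The proof is short because the gap $P_u-P_l$ is itself a polynomial, so the moment test controls it directly. No duality is needed. However, \cite{GKK} also state their hypothesis in an equivalent dual form, so we prove that equivalence too (Theorem~\ref{thm:duality}), using one separating hyperplane in finite dimensions.

\paragraph{Functions of halfspaces.} The second theorem strengthens \cite[Theorems 1.4 and 5.2]{GKK}, where $p$ is constant and the exponent carries logarithmic factors.

\begin{theorem}[Testably learning functions of halfspaces; see Theorem~\ref{thm:hs}]\label{thm:hs-intro}
Let $\Dx$ be anticoncentrated with $\alpha$-strictly subexponential tails. Then Boolean functions of $p$ halfspaces on $\R^d$ are testably learnable with respect to $\Dx$, with excess error $\eps$, using $d^{O((p^2/\eps)^{(1+\alpha)/\alpha})}$ time and samples.
\end{theorem}

\paragraph{A polynomial that bounds its own error.} A sandwiching pair is the same thing as an approximator $P$ together with a polynomial $Q$ such that $|f-P|\le Q$. For the sign function, the approximator supplies its own $Q$. If $q$ is odd and increasing with $q(1)=1$, then
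\[
|\sgn(t)-q(t)| = 1-|q(t)| \le 1-q(t)^2 \qquad\text{for } |t|\le 1 .
\]
Now let $f$ be a Boolean function $g$ of $p$ halfspaces with normals $w^1,\dots,w^p$. Let $q_i$ be the resulting approximator for the $i$th halfspace, and let $G$ be the multilinear extension of $g$. After rescaling $x$, we take
\[
P=G(q_1,\dots,q_p),\qquad Q=\sum_{i=1}^p(1-q_i^2)+\sum_{i=1}^p\bigl(4\inn{w^i,x}\bigr)^k .
\]
When all $|\inn{w^i,x}|<1$, the first sum bounds the error, by a union bound. Elsewhere the second sum dominates all other terms. Each summand of $Q$ depends on a single projection of $x$, so bounding $\ex[Q]$ is a one-dimensional calculation. The joint distribution of the halfspaces never enters.

\paragraph{Comparison to earlier proofs.} The proof in \cite{GKK} follows Klivans and Meka \cite{KM}. It passes from moments to characteristic functions and the $\lambda$-distance, then by a cited inequality to the L\'evy distance on $\R^p$, and then to the CDF distance. Finally it extracts polynomials by strong duality for a semi-infinite linear program. Lemma~\ref{lem:q} and Theorem~\ref{thm:sandwich} below replace all of these steps.

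The simplest alternative we know for this family of distributions is due to Klivans, Stavropoulos and Vasilyan \cite{KSV26}. They sandwich $f$ between Lipschitz functions, and then apply the multivariate Jackson theorem and a growth bound for multivariate polynomials. Their method covers many other concept classes. For functions of halfspaces it gives degree $\widetilde O((p^{5/2}/\eps^2)^{(1+\alpha)/\alpha})$, which doubles the power of $1/\eps$ and so does not recover the theorem of \cite{GKK}. In the Gaussian case their degree is $\widetilde O(p^5/\eps^4)$ and ours is $O(p^4/\eps^2)$. Our construction invokes no approximation theorem and uses only the definition of the Chebyshev polynomials.

\subsection{Related work}

Diakonikolas et al.\ \cite{DGJSV} sandwiched a single halfspace using Jackson's theorem and Chebyshev's alternation theorem. Gopalan, O'Donnell, Wu and Zuckerman \cite{GOWZ} multiplied and added those polynomials to handle decision trees of halfspaces under hypercontractive product distributions. Diakonikolas, Kane and Nelson \cite{DKN} used Fourier mollification to fool intersections of $p$ halfspaces with $O(p^4/\eps^2)$-wise independent Gaussians. Diakonikolas and Kane \cite{DK} recently obtained near-optimal sandwiching degree for polynomial threshold functions, with tools specific to the Gaussian.

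Several of our ingredients are borrowed. The derivative of our $q$ is an algebraic form of the Jackson kernel \cite{Jackson}. The closest use of it is by Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL}, who integrate a power of $T_n(t)/t$ to sandwich one threshold under the Gaussian. Adding a polynomial that is negligible on a bounded region and dominant far from it is a device also used in \cite{KSV26}. Substituting sign approximators into the polynomial for $g$ is standard (see \cite{KOS}). Bounding the error of a sign approximator by a function of the same kind is familiar from Beurling--Selberg theory \cite{Vaaler}. The learner is that of \cite{KKMS}, and the direct transfer of a sandwiching gap through moments appears, in an $L_2$ version, in \cite{KSV24}. The separation argument of Section~\ref{sec:duality} is the classical one for moment problems \cite{Isii}, and the hypercube case of that theorem is due to Bazzi \cite{Bazzi}. What we have not seen elsewhere is the use of $\sum_i(1-q_i^2)$ as the error bound, which removes the need to design any one-sided approximator.

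\section{Preliminaries}

\subsection{Notation and conventions}

The domain $\calX$ is $\R^d$ or $\cube d$, with $d\ge2$. We take $\eps\in(0,1)$ and $\sgn(0)=1$, and all functions are measurable. For a multi-index $I$, write $x_I=\prod_i x_i^{I_i}$ and $|I|=\sum_i I_i$. The number of monomials of degree at most $k$ is denoted $N$, so $N\le(d+1)^k$.

For a polynomial $H=\sum_I H_Ix_I$, let $\|H\|_1=\sum_I|H_I|$. This norm is subadditive and submultiplicative. Hence if $\deg H\le k$, and $\ell_1,\ell_2,\dots$ are polynomials of norm at most $r$ with $r\ge1$, then
\begin{equation}\label{eq:subst}
\|H(\ell_1,\ell_2,\dots)\|_1\le r^k\|H\|_1 .
\end{equation}
Taking the $\ell_i$ to be constants gives $|H(z)|\le\|z\|_\infty^k\|H\|_1$ whenever $\|z\|_\infty\ge1$.

A \emph{slack vector} $\Delta=(\Delta_I)_{|I|\le k}$ has $\Delta_0=0$ and all other entries positive. Two distributions $D,D'$ with finite moments up to degree $k$ are \emph{$(k,\Delta)$-matched} if $|\ex_D[x_I]-\ex_{D'}[x_I]|\le\Delta_I$ whenever $|I|\le k$. In that case every $H$ of degree at most $k$ satisfies
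\begin{equation}\label{eq:transfer}
\Bigl|\ex_{D}[H]-\ex_{D'}[H]\Bigr|\le\inn{\Delta,|H|}:=\sum_I\Delta_I|H_I| .
\end{equation}

\subsection{Learning models}

For a distribution $\calD$ on $\calX\times\cube{}$, let $L(h)=\pr_{\calD}[h(x)\ne y]$ and $\opt=\inf_{f\in\calC}L(f)$. For a sample $S$, we write $\widehat L(h)$ for the empirical error and $\ex_S$ for the empirical mean.

\begin{definition}[Testable learning \cite{RV}]
A tester and a learner, each with sample access to $\calD$, \emph{testably learn $\calC$ with respect to $\Dx$ with excess error $\eps$} if the following hold for every $\calD$.
\begin{itemize}
\item (Completeness.) If $\calD$ has marginal $\Dx$, the tester accepts with probability at least $0.99$.
\item (Soundness.) If the tester accepts with probability at least $0.99$, then with probability at least $0.99$ the learner outputs $h$ with $L(h)\le\opt+\eps$.
\end{itemize}
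\end{definition}

As in \cite{GKK}, the low-degree moments of $\Dx$ are known to the algorithms. We use the standard VC bound \cite[Theorems 6.8 and 9.2]{SB}: the signs of polynomials of degree at most $k$ form a class of VC dimension at most $N$, so with any desired constant probability, $O(N/\eps^2)$ samples give $|L(h)-\widehat L(h)|\le\eps/4$ for all such $h$ at once.

\section{Duality}\label{sec:duality}

The following is \cite[Theorems 1.2 and 3.2]{GKK}. It shows that the two forms of hypothesis (b) in Theorem~\ref{thm:framework} agree. The proof of Theorem~\ref{thm:hs-intro} does not use it.

\begin{theorem}\label{thm:duality}
Let $D$ have finite moments up to degree $k$, let $f:\calX\to\R$ be $D$-integrable, let $\Delta$ be a slack vector, and let $\eta>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item Every $D'$ that is $(k,\Delta)$-matched with $D$ satisfies $|\ex_{D'}[f]-\ex_D[f]|\le\eta$.
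\item There are polynomials $P_l\le f\le P_u$ of degree at most $k$ with
\[
\ex_D[P_u-f]+\inn{\Delta,|P_u|}\le\eta,\qquad \ex_D[f-P_l]+\inn{\Delta,|P_l|}\le\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given (b), inequality \eqref{eq:transfer} yields $\ex_{D'}[f]\le\ex_{D'}[P_u]\le\ex_D[f]+\eta$. The lower bound is symmetric.

Given (a), let $\Phi(x)=(x_I)_{1\le|I|\le k}$. Let $V$ be the set of points $(\ex_{D'}[\Phi],\ex_{D'}[f])$, where $D'$ ranges over the distributions under which $\Phi$ and $f$ are integrable. Let
\[
U=\Bigl\{(v,t):\ |v_I-\ex_D[x_I]|<\Delta_I\text{ for }1\le|I|\le k,\ \ t>\ex_D[f]+\eta\Bigr\}.
\]
Both sets are convex, $U$ is open, and (a) implies that they are disjoint. So there are $a,b,c$ such that $\inn{a,v}+bt$ is at most $c$ on $V$ and greater than $c$ on $U$. Comparing $(\ex_D[\Phi],\ex_D[f])\in V$ with $(\ex_D[\Phi],\ex_D[f]+2\eta)\in U$ shows that $b>0$, and we normalize $b=1$.

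Put $P_u=c-\inn{a,\Phi}$. Taking $D'$ to be a point mass gives $f\le P_u$ at that point. Taking the infimum over $U$ gives
\[
c\le\inn{a,\ex_D[\Phi]}-\inn{\Delta,|P_u|}+\ex_D[f]+\eta,
\]
which is the required inequality for $P_u$. The same argument for $-f$ produces $-P_l$.
\end{proof}

\section{Testable learning via moment matching}

\begin{theorem}\label{thm:framework}
Let $\calC$ be a class of functions $\calX\to\cube{}$, and suppose that $k,\Delta,m$ satisfy the following.
\begin{enumerate}[(a)]
\item For each sample size at least $m$, the empirical distribution of a sample from $\Dx$ is $(k,\Delta)$-matched with $\Dx$ with probability at least $0.99$.\footnote{This is how the hypothesis is used in \cite[Theorem 4.5]{GKK}, whose proof enlarges the sample to $m+d^{O(k)}/\eps^2$.}
\item Every $f\in\calC$ satisfies either of the equivalent conditions of Theorem~\ref{thm:duality}, with $D=\Dx$ and $\eta=\eps/2$.
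\end{enumerate}
Then $\calC$ is testably learnable with respect to $\Dx$, with excess error $\eps$, using $O(m+N/\eps^2)$ samples and time polynomial in this number.
\end{theorem}

\begin{proof}
Let $S$ be a sample of size $m+O(N/\eps^2)$. The tester accepts if the empirical marginal is $(k,\Delta)$-matched with $\Dx$. Completeness is hypothesis (a).

Following \cite{KKMS}, the learner solves a linear program to find a polynomial $\widehat P$ of degree at most $k$ minimizing $\ex_S|y-\widehat P(x)|$. It outputs $h=\sgn(\widehat P-\tau)$, where $\tau$ minimizes the empirical error. A uniformly random $\tau\in[-1,1]$ misclassifies $(x,y)$ with probability at most $|y-\widehat P(x)|/2$. Hence $\widehat L(h)\le\frac12\ex_S|y-\widehat P(x)|$.

Fix $f\in\calC$ with $L(f)\le\opt+\eps/4$, and set $P=(P_u+P_l)/2$ and $Q=(P_u-P_l)/2$. Then $|f-P|\le Q$. If $S$ is accepted, \eqref{eq:transfer} and (b) give
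\[
\ex_S|f-P|\le\ex_S[Q]\le\ex_{\Dx}[Q]+\inn{\Delta,|Q|}\le\eps/2 ,
\]
and therefore
\[
\widehat L(h)\le\tfrac12\ex_S|y-P(x)|\le\widehat L(f)+\tfrac12\ex_S|f-P|\le\widehat L(f)+\eps/4 .
\]
By the VC bound and Hoeffding's inequality, except with probability $0.001$ we have both $L(h)\le\widehat L(h)+\eps/4$ and $\widehat L(f)\le L(f)+\eps/4$. So the probability that $S$ is accepted and $L(h)>\opt+\eps$ is at most $0.001$.

To obtain the constant in the definition, let the learner draw two samples and use one that passes the test, if there is one. When the tester accepts with probability at least $0.99$, the learner fails with probability at most $0.01^2+2\cdot0.001<0.01$.
\end{proof}

Theorem~\ref{thm:framework-intro} is the case $\Delta_I=\delta$ for all $I\ne0$, with $4\eps$ in place of $\eps$.

\section{Testably learning functions of halfspaces}

A \emph{function of $p$ halfspaces} has the form
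\begin{equation}\label{eq:f}
f(x)=g\bigl(\sgn(\inn{w^1,x}+\theta_1),\dots,\sgn(\inn{w^p,x}+\theta_p)\bigr),\qquad g:\cube p\to\cube{} .
\end{equation}
We may take the $w^i$ to be unit vectors, since a constant halfspace can be absorbed into $g$.

\begin{definition}[{\cite[Definition 5.1]{GKK}}]\label{def:dist}
A distribution on $\R^d$ is \emph{anticoncentrated with $\alpha$-strictly subexponential tails}, where $\alpha>0$, if there are constants $C_1,C_2,C_3>0$ such that for every unit vector $u$:
\begin{enumerate}[(a)]
\item $\pr[|\inn{u,x}|>t]\le\exp(-C_1t^{1+\alpha})$ for all $t>0$;
\item $\ex[|\inn{u,x}|^j]^{1/j}\le C_2\,j^{1/(1+\alpha)}$ for all integers $j\ge1$;
\item $\pr[\inn{u,x}\in J]\le C_3|J|$ for every interval $J$, that is, $\inn{u,x}$ has density at most $C_3$.
\end{enumerate}
\end{definition}

Condition (b) follows from (a) by integration, and we use only (b) and (c). Implied constants below may depend on $\alpha,C_2,C_3$. We write $\beta=\alpha/(1+\alpha)$.

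\begin{theorem}\label{thm:hs}
Let $\Dx$ satisfy Definition~\ref{def:dist}, and let $p\ge1$. Functions of $p$ halfspaces are testably learnable with respect to $\Dx$, with excess error $\eps$, using $d^{O(k)}$ time and samples, where $k=O((p^2/\eps)^{1/\beta})$.
\end{theorem}

We first construct the univariate polynomial, then the sandwiching polynomials, and finally choose the parameters.

\subsection{An increasing approximator for the sign function}

\begin{lemma}\label{lem:q}
For every odd $n\ge3$ there is an odd polynomial $q$ of degree at most $4n$, increasing on $\R$, such that
\[
q(1)=1,\qquad 1+\|q\|_1\le3^{4n},\qquad \int_{-1}^1\bigl(1-q(t)^2\bigr)\,dt\le\frac{16}{n}.
\]
\end{lemma}

\begin{proof}
Let $T_n$ be the Chebyshev polynomial, defined by $T_n(\cos\phi)=\cos n\phi$. The recurrence $T_{j+1}=2tT_j-T_{j-1}$ gives $\|T_n\|_1\le3^n$. Since $n$ is odd, $T_n$ is an odd polynomial and $|T_n(t)|=|\sin(n\arcsin t)|$ on $[-1,1]$. Define
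\[
q(t)=\frac1Z\int_0^t\Bigl(\frac{T_n(s)}{s}\Bigr)^4ds,
\]
with $Z$ chosen so that $q(1)=1$. This is an odd, increasing polynomial of degree $4n-3$.

For $0\le s\le1/n$ we have $ns\le n\arcsin s\le\pi/2$, so $|T_n(s)|\ge\sin(ns)\ge ns/2$. Hence $Z\ge n^3/16$. It follows that $\|q\|_1\le\frac{16}{27}\,3^{4n}\le3^{4n}-1$, and that $q'(t)\le16/(n^3t^4)$ on $(0,1]$. Integrating by parts and splitting the integral at $2/n$, we get
\[
\int_{-1}^1(1-q^2)\le4\int_0^1(1-q)=4\int_0^1t\,q'(t)\,dt
\le4\Bigl(\frac2n+\int_{2/n}^\infty\frac{16}{n^3t^3}\,dt\Bigr)=\frac{16}n. \qedhere
\]
\end{proof}

\subsection{Explicit sandwiching polynomials for functions of halfspaces}

\begin{theorem}\label{thm:sandwich}
Let $f$ be as in \eqref{eq:f}, let $n\ge3$ be odd, and let $k\ge8pn$ be even. There are polynomials $P,Q$ of degree at most $k$ with the following properties.
\begin{enumerate}[(a)]
\item $\|P\|_1+\|Q\|_1\le(p+1)(4\sqrt d)^k$.
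\item $|f-P|\le Q$ on all of $\R^d$.
\item If under $D$ each $\inn{w^i,x}$ has density at most $B$ and $k$th moment at most $8^{-k}$, then $\ex_D[Q]\le p\,(32B/n+2^{-k})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b_i$ be the point of $[-1,1]$ nearest to $\theta_i$. With $q$ from Lemma~\ref{lem:q}, put
\[
z_i=\inn{w^i,x},\qquad t_i=\frac{z_i+b_i}2,\qquad q_i=q(t_i).
\]
Let $G$ be the multilinear polynomial that agrees with $g$ on $\cube p$. Its coefficients are the Fourier coefficients of $g$, so they lie in $[-1,1]$. Define
\[
P=G(q_1,\dots,q_p),\qquad Q_0=\sum_{i=1}^p(1-q_i^2),\qquad Q=Q_0+\sum_{i=1}^p(4z_i)^k .
\]
All three have degree at most $k$.

\emph{(a)} First regard these as polynomials in formal variables $z_1,\dots,z_p$. Then $\|t_i\|_1\le1$, so $1+\|q_i\|_1\le3^{4n}$ by \eqref{eq:subst}. Thus $\|P\|_1\le\prod_i(1+\|q_i\|_1)\le3^k$ and $\|Q_0\|_1\le p\,3^{8n}\le3^k$. Since $k\ge24$,
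\begin{equation}\label{eq:norm}
1+\|P\|_1+\|Q_0\|_1\le3^{k+1}\le4^k\qquad\text{in the variables }z .
\end{equation}
The last sum in $Q$ has norm $p\,4^k$. Each linear form $\inn{w^i,x}$ has norm at most $\sqrt d$, so substituting them for the $z_i$ and applying \eqref{eq:subst} proves (a).

\emph{(b)} If $\|z\|_\infty\ge1$, then \eqref{eq:subst} and \eqref{eq:norm} give
\[
|f-P|-Q_0\le1+|P|+|Q_0|\le4^k\|z\|_\infty^k\le\sum_i(4z_i)^k ,
\]
as required.

If $\|z\|_\infty<1$, then $|t_i|\le1$, and replacing $\theta_i$ by $b_i$ does not change the sign of $z_i+\theta_i$. So $f(x)=g(s)$, where $s_i=\sgn(t_i)$. Since $q$ is odd and increasing with $q(1)=1$, we have $s_iq_i=|q_i|\le1$. Let $\sigma_1,\dots,\sigma_p$ be independent random signs with $\ex[\sigma_i]=q_i$. Then $P=\ex[g(\sigma)]$ by multilinearity, and $\pr[\sigma_i\ne s_i]=(1-|q_i|)/2$. By a union bound,
\[
|f-P|\le2\pr[\sigma\ne s]\le\sum_i(1-|q_i|)\le\sum_i(1-q_i^2)\le Q .
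\]

\emph{(c)} The function $1-q^2$ is nonnegative on $[-1,1]$ and negative outside it, and $t_i$ has density at most $2B$. Hence $\ex_D[1-q_i^2]\le2B\int_{-1}^1(1-q^2)\le32B/n$. Finally, $\ex_D[(4z_i)^k]\le2^{-k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hs}}

\begin{proof}
Let $k=8pn$ for an odd $n\ge3$ to be chosen, and let $R=8C_2k^{1-\beta}$. The algorithms divide every example by $R$. This preserves the concept class and replaces $\Dx$ by the distribution $D$ of $x/R$. We check the hypotheses of Theorem~\ref{thm:framework} for $D$.

Under $D$, each projection onto a unit vector has density at most $C_3R$ and $k$th moment at most $8^{-k}$. So for every $f$ in the class, the polynomials of Theorem~\ref{thm:sandwich} satisfy
\begin{equation}\label{eq:gap}
\ex_D[Q]\le p\Bigl(\frac{32C_3R}n+2^{-k}\Bigr)\le Cp^2k^{-\beta},\qquad C:=2048\,C_2C_3+1 .
\end{equation}
Take the least odd $n\ge3$ for which $Cp^2k^{-\beta}\le\eps/8$. Then $k=O((p^2/\eps)^{1/\beta})$. For $1\le|I|\le k$ set
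\[
\Delta_I=\delta:=\frac{\eps}{4(p+1)(4\sqrt d)^k}.
\]
The polynomials $P_l=P-Q$ and $P_u=P+Q$ sandwich $f$. Each differs from $f$ by at most $2Q$, which has mean at most $\eps/4$. Also $\inn{\Delta,|P\pm Q|}\le\delta(\|P\|_1+\|Q\|_1)\le\eps/4$. This is hypothesis (b).

For hypothesis (a), let $1\le|I|=j\le k$. The weighted AM--GM inequality gives $x_I^2\le\sum_i(I_i/j)\,x_i^{2j}$, so
\[
\ex_D[x_I^2]\le\bigl(C_2(2j)^{1-\beta}/R\bigr)^{2j}\le1 .
\]
By Chebyshev's inequality and a union bound over the $N$ monomials, (a) holds with $m=\lceil100N/\delta^2\rceil$. Since $p\le k$ and $1/\eps\le k$, we have $m+N/\eps^2=d^{O(k)}$, and Theorem~\ref{thm:framework} finishes the proof.
\end{proof}

\section{Discussion}

The construction explains the exponent $(1+\alpha)/\alpha$. To control a polynomial of degree $k$, we must keep it bounded on a window of width $R\approx k^{1/(1+\alpha)}$, the scale of the $k$th moment. On that window, degree $n$ resolves a jump to width $R/n$, and anticoncentration turns this width into error. For constant $p$ the error is therefore about $k^{-\alpha/(1+\alpha)}$. At $\alpha=0$ the window grows as fast as the degree and the argument gives nothing, as in \cite{GKK}. Of the two factors of $p$ in \eqref{eq:gap}, one comes from the union bound and the other from the degree of $G$. We do not claim that this dependence on $p$ is optimal.

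\appendix

\section{Fooling with degree-dependent slack}

On the way to their learning theorem, \cite[Theorem 5.6]{GKK} prove a fooling statement that tolerates more slack in the low-degree moments than our uniform $\delta$. Its error bound is $k^{-\beta}\sqrt p\,(C\log(\sqrt p\,k^\beta))^{2p}$. Nothing above depends on that statement. For completeness, we show that the same polynomials recover it with a smaller error.

\begin{theorem}
Let $\Dx$ satisfy Definition~\ref{def:dist}, let $C_4>0$ be any constant, and for $1\le|I|=j\le k$ set
\[
\Delta_I=\frac{\sqrt p}{2k}\cdot\frac{j!}{d^j}\cdot(C_4k^\beta)^{-(j+1)} .
\]
If $D'$ is $(k,\Delta)$-matched with $\Dx$, then every function $f$ of $p$ halfspaces satisfies $|\ex_{D'}[f]-\ex_{\Dx}[f]|=O(p^2k^{-\beta})$, where the implied constant may also depend on $C_4$.
\end{theorem}

We bound the coefficients degree by degree, using two classical facts.
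\begin{itemize}
\item (V.~A.~Markov; see \cite{Natanson}.) If a univariate polynomial of degree at most $k$ is bounded by $1$ in absolute value on $[-1,1]$, then its coefficient of $t^j$ is at most $k^j/j!$ in absolute value.
\item (Banach \cite{Banach}.) If a homogeneous polynomial on $\R^d$ is bounded by $1$ in absolute value on the Euclidean unit sphere, then so is its symmetric multilinear form on tuples of unit vectors. In particular, if its degree is $j$, its coefficients have $\ell_1$ norm at most $d^j$.
\end{itemize}

\begin{proof}
Enlarge $C_2$ so that $C_2C_4\ge1$. The claim is trivial for $k<25p$, and replacing $k$ by $k-1$ only weakens the hypothesis. So we may assume that $k\ge24p$ is even. Let $n$ be the largest odd integer with $8pn\le k$. Then $n\ge3$ and $n\ge k/(16p)$. Divide $x$ by $R=8C_2k^{1-\beta}$, which turns $\Dx$ into $D$ and the slack into $\Delta'_I=\Delta_I/R^{|I|}$. Take $P,Q_0,Q$ from Theorem~\ref{thm:sandwich} for the rescaled $f$. As in \eqref{eq:gap}, $\ex_D[Q]=O(p^2k^{-\beta})$.

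On the Euclidean unit ball all $|q_i|\le1$, so $|P\pm Q_0|\le p+1$ there. Apply Markov's bound along each line through the origin, and then Banach's. This shows that the degree-$j$ part of $P\pm Q_0$ has norm at most $(p+1)(dk)^j/j!$. The remaining term $Q-Q_0$ is homogeneous of degree $k$ and has norm at most $p(4\sqrt d)^k$. Hence for each $j$, the degree-$j$ part of $P\pm Q$ has norm at most $(2p+1)(4dk)^j/j!$. Therefore
\[
\inn{\Delta',|P\pm Q|}\le\frac{(2p+1)\sqrt p}{2C_4k^{1+\beta}}\sum_{j=1}^k(2C_2C_4)^{-j}=O(p^2k^{-\beta}).
\]
The implication (b)$\Rightarrow$(a) of Theorem~\ref{thm:duality}, applied to $P_l=P-Q$ and $P_u=P+Q$, completes the proof.
\end{proof}

\end{document}
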